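# Facility Location Games for Multi-Location Agents with Satisfaction beyond the Line: Dimension-Free Ratios and Their Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single-facility location games in which every agent holds several private locations in a compact metric space. Her satisfaction is determined by her total (sum-variant) or largest (max-variant) distance to the facility, rescaled to $[0,1]$. Wang, Fang and Liu obtained constant approximation ratios on an interval and asked about other spaces.

For a desirable facility, we prove that the circumcenter of any compact CAT(0) space, such as a finite tree or a convex Euclidean region of any dimension, gives every agent a satisfaction of at least $1-1/\sqrt2$. This yields a group strategy-proof $(2+\sqrt2)$-approximation for both the social and the minimum satisfaction. For the sum-variant, no deterministic strategy-proof mechanism achieves a smaller constant for all dimensions and all numbers of agents and locations. For an obnoxious facility, a lottery on three points is a $12$-approximation in the same spaces. Deterministic strategy-proof mechanisms, in contrast, have unbounded ratio for the sum-variant social satisfaction on a star with three leaves.

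We then characterize, among superreflexive spaces and Banach lattices, those in which randomized strategy-proof mechanisms approximate the sum-variant social satisfaction within one constant on all compact convex regions. They are exactly the spaces with super-normal structure. In particular, $\ell_p$ admits a dimension-free ratio if and only if $1<p<\infty$. For the same objective, no constant ratio is possible on general networks.

**Keywords:** Facility location games · Mechanism design · Satisfaction · Strategy-proof · Jung's theorem · Normal structure

## 1 Introduction

In a facility location game, a planner chooses the site of a public facility from locations that agents report and may misreport. An agent often cares about several locations: a household has a home, workplaces and a school, and a firm has branches. Agents also differ in how well or badly they can be served. The satisfaction model of Wang, Fang and Liu [26] captures both features. Each agent aggregates the distances from her locations and rescales the result so that her best site is worth $1$ and her worst site is worth $0$. On an interval, they show that strategy-proof mechanisms achieve constant approximation ratios, however many locations an agent controls.

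In this paper, we ask which spaces share this property. The difficulty comes from the combination of the two features. An agent whose locations pull in opposite directions has an almost constant total distance, and rescaling magnifies the small differences that remain. A guarantee for every single-location agent therefore gives no guarantee for a multi-location agent. In some spaces, this magnification lets agents express arbitrary preferences over many alternatives, and no constant ratio survives. We show that nonpositive curvature prevents this in every dimension. For a broad class of norms, we identify the exact condition that prevents it.

### 1.1 Related Work

Approximate mechanism design for facility location goes back to Procaccia and Tennenholtz [21]. We review the three closest lines of work and then the sources of our techniques.

**Facility Location Games with Single-Location Agents.** Cheng et al. [8] designed mechanisms for an obnoxious facility on networks. Gravin and Jia [13] proved that the coordinate-wise median has a dimension-free ratio for the social cost in every $\ell_p$ space. Jia [15] showed that its Euclidean guarantee is the best deterministic one over all dimensions and populations. These results use distances without rescaling.

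**Facility Location Games with Multi-Location Agents.** The total and the largest distance were proposed as individual costs in [21]. Thang [24] considered such agents in metric spaces, and Feigenbaum and Sethuraman [9] considered them for an obnoxious facility on an interval.

**Facility Location Games with Satisfaction.** Mei et al. [20] introduced satisfaction for single-location agents on an interval, and Walsh [25] restricted the feasible sites. The closest work is [26]. It shows, among other results, that the midpoint of the interval gives each multi-location agent a satisfaction of at least $1/2$ from a desirable facility, and it proposes the extension to trees, circles and general spaces. For a convex body of dimension $m$, the classical Minkowski–Radon inequality gives the centroid a guarantee of $1/(m+1)$. We know of no earlier dimension-free bound. The same rescaling is called unit-range normalization in voting [11] and matching [10].

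**Techniques.** Our inequality for the circumcenter strengthens the dimension-free form of Jung's theorem [16], which Lang and Schroeder [18] extended to spaces of curvature bounded above. The deterministic lower bound for a desirable facility adapts the option-set arguments of Barberà and Peleg [5] and Zhou [27] to sums of distances. It includes a passage from individual to group strategy-proofness of the kind studied in [4]. The randomized lower bounds use the imitation argument of Filos-Ratsikas et al. [10, Lemma 6]. Normal structure is due to Brodskii and Milman [7]; see [1,2] for its uniform versions. Our upper bound for general norms uses barycentric spanners [3] and a metric Ramsey argument in the spirit of [17].

### 1.2 Our Results

Sections 3 and 4 treat desirable and obnoxious facilities in compact CAT(0) spaces. Section 5 treats other norms and networks and contains the characterization (Theorem 7). Tables 1 and 2 list the upper bounds (UB) and lower bounds (LB), with SS and MS denoting the social and the minimum satisfaction. The upper bounds hold for any numbers of agents and locations, and the lower bounds are worst cases over these numbers.

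**Table 1.** Desirable facility location games.

| Spaces | Variant | Objectives | Bound |
|---|---|---|---|
| Compact CAT(0) spaces | sum, max | SS, MS | Deterministic UB: $2+\sqrt2$ (Theorem 1) |
| Regular Euclidean simplex with $m$ vertices | sum | SS, MS | Deterministic LB: $2+\sqrt2-O(1/m)$ (Theorem 2) |
| Compact convex regions in a space with super-normal structure | sum | SS, MS | Deterministic UB: a constant depending on the norm (Theorem 5) |
| Standard simplex in $\ell_1^m$ or $\ell_\infty^m$; the network $K_{3,m}$ | sum | SS | Randomized LB: $\Omega(\log m/\log\log m)$ (Theorem 6) |

**Table 2.** Obnoxious facility location games.

| Spaces | Variant | Objectives | Bound |
|---|---|---|---|
| Star with three leaves | sum | SS | Deterministic LB: unbounded (Theorem 3) |
| Compact CAT(0) spaces | sum, max | SS, MS | Randomized UB: $12$ (Theorem 4) |
| Compact convex regions in a space with super-normal structure | sum | SS, MS | Randomized UB: a constant depending on the norm (Theorem 5) |
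| Standard simplex in $\ell_1^m$ or $\ell_\infty^m$; the network $K_{3,m}$ | sum | SS | Randomized LB: $\Omega(\log m/\log\log m)$ (Theorem 6) |

All our mechanisms depend on the space alone. For the sum-variant, two of the results show how little this loses. By Theorem 2, using the reports cannot improve the dimension-free deterministic ratio for a desirable facility. By Theorem 7, for the norms it covers, a bounded ratio is attainable with the reports only if it is attainable without them.

## 2 Preliminaries

Let $(X,d)$ be a publicly known compact metric space, and let $N=\{1,\dots,n\}$ be the set of agents. Agent $i$ has a public number $\omega_i$ of private locations $\mathbf x_i=(x_{i1},\dots,x_{i\omega_i})\in X^{\omega_i}$, which we call her *type*. The facility may be placed anywhere in $X$.

**Individual Objectives.** The distance function of agent $i$ is
$$c_i(y)=\sum_j d(x_{ij},y)\quad\text{(sum-variant)}\qquad\text{or}\qquad c_i(y)=\max_j d(x_{ij},y)\quad\text{(max-variant)}.$$
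Put $\Delta_i=\max_X c_i$ and $\delta_i=\min_X c_i$. Her satisfaction from a desirable or an obnoxious facility at $y$ is, respectively,
$$s(y,\mathbf x_i)=\frac{\Delta_i-c_i(y)}{\Delta_i-\delta_i}\qquad\text{or}\qquad s(y,\mathbf x_i)=\frac{c_i(y)-\delta_i}{\Delta_i-\delta_i}.$$
It is $1$ if $\Delta_i=\delta_i$. We omit the index $i$ when considering one agent.

Repeating all locations equally often does not change the satisfaction. We may therefore describe a sum-variant type by nonnegative rational weights on finitely many points. Any finite collection of such types can be realized with a common number of locations.

**Social Objectives.** The social satisfaction is $SS(y,\mathbf x)=\sum_i s(y,\mathbf x_i)$, and the minimum satisfaction is $MS(y,\mathbf x)=\min_i s(y,\mathbf x_i)$. Under a lottery, each agent's satisfaction is replaced by its expectation.

A mechanism on $X$ assigns a point (deterministic) or a lottery (randomized) to every profile, for all $n$ and $\omega_1,\dots,\omega_n$. It is *strategy-proof* if no agent can increase her satisfaction by misreporting. It is *group strategy-proof* if no coalition can increase the satisfaction of all its members. Its approximation ratio for an objective is the least $\alpha$ such that it always obtains at least $1/\alpha$ of the value of the best location.

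A mechanism is *oblivious* if its output depends only on $X$. Such a mechanism is group strategy-proof. If it gives every type a satisfaction of at least $1/\alpha$, then its ratio is at most $\alpha$ for both objectives.

**Spaces.** A geodesic space is *CAT(0)* if, for all points $x,a,b$ and every midpoint $o$ of $a$ and $b$,
$$d(x,o)^2\le \tfrac12 d(x,a)^2+\tfrac12 d(x,b)^2-\tfrac14 d(a,b)^2. \tag{1}$$
Examples are trees, convex subsets of Euclidean or hyperbolic space, and simple polygons with the shortest-path distance [6]. A *circumcenter* of $X$ is a point $z$ minimizing $\max_y d(z,y)$. The minimum value $R$ is the *circumradius*.

**Proposition 1.** *A compact CAT(0) space has a unique circumcenter $z$. There is a random point $Y\in X$ such that, for all $x\in X$,*
$$\mathbb E\,d(x,Y)^2\ge R^2+d(x,z)^2\qquad\text{and}\qquad \mathbb E\,d(x,Y)\ge d(x,z).$$

This follows from standard facts about barycenters. Its proof, and those of Lemmas 2 and 3, are in the appendix.

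## 3 Desirable Facility Location Games

In this section, we determine the best deterministic ratio that holds in all compact CAT(0) spaces for the sum-variant. Throughout, $\gamma=1-1/\sqrt2$, so $1/\gamma=2+\sqrt2$.

### 3.1 Upper Bound

**Mechanism 1.** *Place the facility at the circumcenter $z$ of $X$.*

The analysis rests on the following inequality. The lottery in it does not depend on $x$, so the inequality can be summed over an agent's locations.

**Lemma 1.** *Let $X$ be a compact CAT(0) space. For every $p\in X$ there is a lottery $q$ on $X$ such that, for all $x\in X$,*
$$d(x,z)\le\gamma\, d(x,p)+(1-\gamma)\,\mathbb E_{y\sim q}\,d(x,y). \tag{2}$$

Taking $x=p$ at distance $R$ from $z$ recovers Jung's bound $R\le\operatorname{diam}(X)/\sqrt2$.

*Proof.* The case $R=0$ is trivial, so scale to $R=1$. Let $\lambda=\gamma/(1-\gamma)=\sqrt2-1$, and take $Y$ from Proposition 1. Put
$$L=d(p,Y),\qquad W=\max\{\mathbb E(1+L),\,1/\lambda\}.$$
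Define $q$ by weighting the law of $Y$ by $(1+L)/W$ and placing the remaining probability at $z$.

Fix $x$ and write $r=d(x,z)$, $\rho=d(x,p)$, $D=d(x,Y)$ and $t=D-r$. Then (2) is equivalent to
$$\mathbb E[(1+L)t]\ge\lambda W(r-\rho). \tag{3}$$
We have $r\le1$, $|t|\le1$, $|L-D|\le\rho$ and $\mathbb Et\ge0$. For any $a\in[0,1]$,
$$(1+L)(t-a)=D^2-r^2+(1-r)t-a(1+D)+(L-D)(t-a).$$
Both $(1-t)(1+a)$ and $(1+t)(1-a)$ are nonnegative, so $|t-a|\le1-at$. Hence the last term has expectation at least $-\rho$.

Let $Q=(\mathbb ED^2)^{1/2}$. Then $\mathbb ED\le Q$ and $Q\ge\sqrt{1+r^2}$. Since $Q^2-aQ$ is increasing for $Q\ge1$,
$$
\begin{aligned}
\mathbb E[(1+L)(t-a)]&\ge Q^2-r^2-a(1+Q)-\rho\\
&\ge 1-a\bigl(1+\sqrt{1+r^2}\bigr)-\rho\ \ge\ 1-\rho-a/\lambda .
\end{aligned}\tag{4}
$$

If $\rho\ge r$ or $W=1/\lambda$, take $a=0$. Then
$$\mathbb E[(1+L)t]\ge1-\rho\ge r-\rho\ge\lambda W(r-\rho).$$
Otherwise $\rho<r$ and $W=\mathbb E(1+L)$. Take $a=\lambda(r-\rho)\in[0,1]$. Then (4) gives $\mathbb E[(1+L)t]-aW\ge1-r\ge0$. In both cases (3) holds. ∎

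**Theorem 1.** *In every compact CAT(0) space and for both variants, Mechanism 1 gives every agent a satisfaction of at least $1-1/\sqrt2$. It is group strategy-proof and has approximation ratio at most $2+\sqrt2$ for both the social and the minimum satisfaction.*

*Proof.* Apply Lemma 1 with $p$ a minimizer of the agent's distance function $c$. For the sum-variant, add (2) over her locations. For the max-variant, use (2) for her location farthest from $z$. Either way,
$$c(z)\le\gamma\delta+(1-\gamma)\Delta,$$
which is $\Delta-c(z)\ge\gamma(\Delta-\delta)$. ∎

### 3.2 Lower Bound

We now consider the sum-variant on a compact convex set $X\subset\mathbb R^m$ with the Euclidean norm. A *weighted type* is a probability measure on $X$ with finite support and rational weights. Its distance function is convex and $1$-Lipschitz. It has *peak* $a$ if $a$ is the unique minimizer of this function.

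For $a\ne b$ and rational $\kappa\in(0,1)$, let $\tau_{ab}$ be the weighted type with distance function
$$\tau_{ab}(y)=\frac{\|y-a\|+\kappa\|y-b\|}{1+\kappa}.$$
It has peak $a$. For $\kappa$ close to $1$, it is almost indifferent along the segment $[a,b]$. These types suffice for an analogue of Zhou's dictatorship theorem [27].

**Lemma 2.** *Let $F$ be a strategy-proof map from all $n$-tuples of weighted types to $X$. If its range $A$ is not contained in a line, then there is an agent such that $F$ outputs $a$ whenever her type has a peak $a\in A$.*

Let $X_m$ be the convex hull of the unit vectors $e_1,\dots,e_m\in\mathbb R^m$.

**Theorem 2.** *For the sum-variant and $m\ge3$, every deterministic strategy-proof mechanism on the Euclidean simplex $X_m$ has approximation ratio at least $(\gamma+\sqrt2/m)^{-1}$, for each of the two social objectives. Thus the constant $2+\sqrt2$ in Theorem 1 is best possible for deterministic mechanisms and this variant.*

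*Proof.* Let $f$ be strategy-proof with finite ratio $\alpha$ for the objective considered, and let $n=2m+1$. Every profile of weighted types can be realized with $k!$ locations per agent for all large $k$. Define $F$ at that profile as the limit of the outputs of $f$ along a fixed nonprincipal ultrafilter on the values of $k$. The limit exists by compactness. Satisfaction is continuous in the facility location, so $F$ is strategy-proof and has ratio at most $\alpha$.

An agent with all her locations at $e_j$ has $\delta=0$ and $\Delta=\sqrt2$. Since $\|y-e_j\|\ge1-y_j$, her satisfaction at $y$ is at most $\gamma+y_j/\sqrt2$.

Suppose that the range $A$ of $F$ lies in a segment $[a,b]\subset X_m$. Choose $j$ with $a_j+b_j\le2/m$, and put every agent at $e_j$. Each gets at most $\gamma+\sqrt2/m$, while the optimum gives each of them $1$.

Otherwise, take the agent given by Lemma 2, a point $a\in A$, and $j$ with $a_j\le1/m$. Give her the type $\tau_{ae_j}$, and put the other $2m$ agents at $e_j$. The output is $a$, so each of the others gets at most $\gamma+1/(\sqrt2m)$. Therefore
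$$SS(a,\mathbf x)\le1+2m\Bigl(\gamma+\frac1{\sqrt2m}\Bigr)\le2m\Bigl(\gamma+\frac{\sqrt2}m\Bigr),\qquad SS(e_j,\mathbf x)\ge2m.$$

For the minimum satisfaction, let $\kappa\to1$. For the distinguished agent, $c(e_j)-\delta\to0$. Her $\Delta-\delta$ stays bounded away from $0$, because $X_m$ has a point outside $[a,e_j]$. Hence $MS(e_j,\mathbf x)\to1$, whereas $MS(a,\mathbf x)\le\gamma+\sqrt2/m$. ∎

## 4 Obnoxious Facility Location Games

On an interval, the best deterministic ratio for the social satisfaction is $2$, whatever the number of locations per agent [20,26]. We show that one branching point makes it unbounded for the sum-variant, and that randomization restores a constant.

### 4.1 Deterministic Mechanisms

**Theorem 3.** *On the star with three unit edges, every deterministic strategy-proof mechanism for an obnoxious facility has unbounded approximation ratio for the sum-variant social satisfaction.*

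*Proof.* Write $(j,t)$ for the point of edge $j$ at distance $t$ from the center. Let $u\in(0,1]^3$ be rational with largest entry $1$, and put $U=u_1+u_2+u_3$. The type with weight $(1-u_j/U)/2$ on leaf $j$ has distance $1+tu_j/U$ at $(j,t)$. Its satisfaction there is $tu_j$. We denote this type by $u$.

Suppose that $f$ is strategy-proof with finite ratio $\alpha$. Take $n>2\alpha+1$ and $\epsilon=1/n$. Let $\mathcal P$ consist of the six permutations of $(1,\epsilon,\epsilon^2)$. Let $w^j$ have entry $1$ in position $j$ and $\epsilon^3$ elsewhere. Realize these nine types with a common number of locations.

Put $y_j=f(w^j,\dots,w^j)$. This point gives $w^j$ a satisfaction of at least $1/\alpha>\epsilon$. Hence $y_j=(j,t_j)$ with $t_j>\epsilon$.

Suppose that the output at some profile is $(j,t)$, and that an agent of type $u\in\mathcal P$ switches to $w^j$. By strategy-proofness, the new output $(l,t')$ satisfies
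$$t'u_l\le tu_j\qquad\text{and}\qquad t'w^j_l\ge t.$$
If $l=j$, then $t'=t$. If $l\ne j$, then $\epsilon^2t'\le t\le\epsilon^3t'$, so both outputs are the center. Thus the output does not change. Switching all agents in turn shows that $f$ maps $\mathcal P^n$ into $\{y_1,y_2,y_3\}$.

Since $\epsilon<t_j\le1$, the types in $\mathcal P$ induce the six strict orders on these three points. At a unanimous profile in $\mathcal P^n$, the ratio forces $f$ to choose the top point. The Gibbard–Satterthwaite theorem [12,22] states that a strategy-proof rule on all strict orders of three alternatives, with all three in its range, has a dictator.

Give the dictator the type $(1,\epsilon,\epsilon^2)$ and all others $(\epsilon,1,\epsilon^2)$. The social satisfaction is at most $1+(n-1)\epsilon<2$. The optimum is at least $n-1>2\alpha$, a contradiction. ∎

### 4.2 Randomized Mechanisms

A lottery on two farthest points is not enough, since an agent with one location at each of them can have satisfaction $0$ at both. We add the point that this agent likes best.

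**Mechanism 2.** *Fix $a,b\in X$ at maximum distance and a point $h$ maximizing $d(a,h)+d(b,h)$. Choose $a$ and $b$ with probability $11/24$ each, and $h$ with probability $1/12$.*

**Theorem 4.** *In every compact CAT(0) space and for both variants, Mechanism 2 is group strategy-proof and has approximation ratio at most $12$ for both social objectives.*

*Proof.* We show that every agent's expected satisfaction is at least $1/12$. We may assume that $X$ has more than one point, and scale to $d(a,b)=2$. Let $o$ be the midpoint of $a$ and $b$. For the agent considered, put $A=c(a)-\delta$ and $B=c(b)-\delta$.

For the max-variant, apply (1) to her location farthest from $o$. This gives $c(a)^2+c(b)^2\ge2\delta^2+2$. Since $c\le2$, it follows that $4(A+B)\ge2\ge\Delta-\delta$. Her expected satisfaction is therefore at least $11/96>1/12$.

For the sum-variant, let $p$ maximize $c$, and put $\theta=d(a,p)-d(a,h)$. Then $|\theta|\le2$, and the choice of $h$ gives $d(b,p)-d(b,h)\le-\theta$. For $x\in X$, let
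$$\sigma=\frac{d(x,a)+d(x,b)}2,\qquad t=\frac{d(x,b)-d(x,a)}2 .$$
We claim that
$$d(x,p)-d(x,h)\le9\bigl(\sigma-d(x,o)\bigr)+\theta t. \tag{5}$$
Exchanging $a$ with $b$ and $\theta$ with $-\theta$ if necessary, assume $t\in[0,1]$. From $d(x,b)\le2$ we get $\sigma\le2-t$ and $d(x,a)\le2-2t$. By (1), $d(x,o)^2\le\sigma^2+t^2-1$, so
$$\sigma-d(x,o)\ge\frac{1-t^2}{2\sigma}\ge\frac{1-t^2}{4-2t}.$$
The left side of (5) is at most $2$, and it is also at most $\theta+2d(x,a)$. Combining these bounds with weights $1-t$ and $t$ gives
$$d(x,p)-d(x,h)-\theta t\le(1-t)(2+4t)\le\frac{9(1-t^2)}{4-2t}.$$
The last step follows from $8t^2-3t+1\ge0$. This proves (5).

Adding (5) over the agent's locations and using $c(o)\ge\delta$, we obtain
$$\Delta-c(h)\le\tfrac92(A+B)+|A-B|\le\tfrac{11}2(A+B).$$
Hence $\frac{11}{24}(A+B)+\frac1{12}(c(h)-\delta)\ge\frac1{12}(\Delta-\delta)$. ∎

## 5 Facility Location Games in Normed Spaces and Networks

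This section concerns the sum-variant, for both kinds of facility. A *region* is a nonempty compact convex subset of a real normed space $E$.

Let $m\ge2$ and $0<\epsilon<1$. A sequence $x_1,\dots,x_m$ of diameter $D>0$ is *$\epsilon$-diametral* if
$$\operatorname{dist}\bigl(x_j,\operatorname{conv}\{x_1,\dots,x_{j-1}\}\bigr)\ge(1-\epsilon)D\qquad(j=2,\dots,m).$$
The space $E$ has *super-normal structure* if, for some $m$ and $\epsilon$, it contains no such sequence. Every uniformly convex space has this property with $m=3$: apply uniform convexity to $x_3-x_1$ and $x_3-x_2$. This covers $\ell_p$ for $1<p<\infty$. The unit vectors show that $\ell_1$ and $\ell_\infty$ do not have it.

### 5.1 Upper Bound

For a finite nonempty set $T$ and a point $x$, define the *convexity gap*
$$g_T(x)=\max_\lambda\Bigl(\sum_{w\in T}\lambda_w\|x-w\|-\Bigl\|x-\sum_{w\in T}\lambda_ww\Bigr\|\Bigr),$$
where $\lambda$ ranges over probability vectors. The gap is nonnegative, $2$-Lipschitz in $x$, and nondecreasing in $T$.

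An agent's total distance can be nearly constant only if her locations have small total gap. The next lemma shows that locations with small gap lie close to a bounded number of points.

**Lemma 3.** *Suppose that $E$ contains no $\epsilon$-diametral sequence of length $m$. There are an integer $M$ and $\kappa\in(0,1)$, depending only on $m$ and $\epsilon$, with the following property. For every region $X$ and finite nonempty $P\subset X$, there are nonempty sets $S\subset T\subset X$ with $|T|\le M$ and*
$$g_T(x)\ge\kappa\operatorname{dist}(x,S)\qquad\text{for all }x\in P.$$

**Theorem 5.** *Suppose that $E$ contains no $\epsilon$-diametral sequence of length $m$. There is $C=C(m,\epsilon)$ such that every region in $E$ has an oblivious deterministic mechanism for a desirable facility and an oblivious randomized mechanism for an obnoxious facility, each with approximation ratio at most $C$ for both social objectives under the sum-variant.*

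*Proof.* Take $M$ and $\kappa$ from Lemma 3, and put $K=2M+1$ and $C=2K^2/\kappa$. For a list $Z\in X^K$, let $z$ be its average. For a distance function $c$, let $\bar c$ be the average of $c$ over $Z$. We find a list such that every type satisfies
$$\Delta-\delta\le C(\Delta-c(z))\qquad\text{and}\qquad\Delta-\delta\le C(\bar c-\delta). \tag{6}$$
The point $z$ and the uniform lottery on $Z$ are then the required mechanisms.

For each type, (6) defines a closed subset of the compact space $X^K$. It therefore suffices to treat finitely many types. Let $P$ be the set of their locations, and take $S$ and $T$ from Lemma 3.

Define $\Phi(y)=(\|y-v\|)_{v\in S}\in\mathbb R^S$. Choose a set $B\subset X$ of at most $M+1$ points whose images span a simplex of maximum volume in the affine hull of $\Phi(X)$. By Cramer's rule, every $\Phi(y)$ is an affine combination of these images with coefficients in $[-1,1]$. Let $Z$ list $T\cup B$, with repetitions if needed.

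The expression maximized in the definition of $g_T$ is concave and nonnegative in $\lambda$. For every probability vector $\lambda$ on the list $Z$, the uniform vector equals $\frac1K\lambda+(1-\frac1K)\lambda'$ for another probability vector $\lambda'$. Consequently,
$$g_T(x)\le K\Bigl(\frac1K\sum_{w\in Z}\|x-w\|-\|x-z\|\Bigr).$$
Fix one of the types, with locations $x_j$. Summing over them and using Lemma 3 gives
$$e:=\sum_j\operatorname{dist}(x_j,S)\le\frac K\kappa\bigl(\bar c-c(z)\bigr).$$

Move each location to a nearest point of $S$, and let $\tilde c$ be the resulting distance function. Then $|c-\tilde c|\le e$ on $X$. For every real $\ell$, the function $\tilde c-\ell$ is an affine function of $\Phi$. Therefore
$$
\begin{aligned}
\max_X|c-\ell|&\le e+(M+1)\Bigl(\max_B|c-\ell|+e\Bigr)\\
&\le K\max_Z|c-\ell|+\frac{K^2}\kappa\bigl(\bar c-c(z)\bigr).
\end{aligned}
$$
For $\ell=\Delta$, use $\max_Z(\Delta-c)\le K(\Delta-\bar c)$. For $\ell=\delta$, use $\max_Z(c-\delta)\le K(\bar c-\delta)$. Since $\delta\le c(z)\le\bar c\le\Delta$, these give the two inequalities in (6). ∎

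### 5.2 Lower Bounds

Fix one kind of facility. Call a space $X$ *$(m,\xi)$-expressive* if there is a map $\pi$ from $X$ to $\{p\in\mathbb R^m_{\ge0}:\sum_jp_j\le1\}$ with two properties:

- The image of $\pi$ contains all $m$ unit vectors.
- For each rational $u\in[0,1]^m$ with smallest entry $0$ and largest entry $1$, some type has satisfaction within $\xi$ of $\langle u,\pi(y)\rangle$ at every $y\in X$.

**Lemma 4.** *Let $k\ge2$ be an integer, $m\ge(2k)^{2k}$ and $\xi\le1/(k^2+k)$. On an $(m,\xi)$-expressive space, every randomized strategy-proof mechanism has approximation ratio at least $k/6$ for the social satisfaction.*

*Proof.* Let $n=k^2+k-1$. Since $n+\binom nk\le n^k\le m$, we can label the coordinates by the subsets of $N$ of size $1$ or $k$, using each subset at least once. For $i\in N$ and a coordinate with label $A$, put
$$u^i_A=\mathbf 1[i\in A],\qquad v^i_A=\frac{\mathbf 1[i\in A]}{|A|}.$$
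Let $a_i$ and $b_i$ be the satisfaction functions of types approximating $u^i$ and $v^i$, realized with a common number of locations. The vectors $v^i$ sum to the all-ones vector, and $u^i\le kv^i$. Thus, everywhere on $X$,
$$\sum_ib_i\le1+n\xi\le2,\qquad a_i\le kb_i+(k+1)\xi\le kb_i+\frac1k. \tag{7}$$

For $G\subset N$, let $\mathbf x^G$ be the profile in which agent $i$ has satisfaction $a_i$ if $i\in G$ and $b_i$ otherwise. If $|G|=k$, its optimal social satisfaction is at least $k(1-\xi)\ge5k/6$.

Let $f$ be strategy-proof. Choose a uniformly random $k$-set $G$ and a uniformly random $i\in G$. Given $G\setminus\{i\}$, the agent $i$ is uniform among the $k^2$ agents outside this set. Strategy-proofness and (7) give
$$\mathbb E\,b_i\bigl(f(\mathbf x^G)\bigr)\le\mathbb E\,b_i\bigl(f(\mathbf x^{G\setminus\{i\}})\bigr)\le\frac2{k^2}.$$
By (7) again, the expected social satisfaction at $\mathbf x^G$ is at most
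$$2+k\Bigl(k\cdot\frac2{k^2}+\frac1k\Bigr)=5.$$
Some $G$ therefore has ratio at least $k/6$. ∎

Call a set $\{x_1,\dots,x_m\}\subset E$ of diameter $1$ *$\epsilon$-flat* if each point has distance at least $1-\epsilon$ from the convex hull of all the others.

**Lemma 5.** *For all $m\ge2$ and $\xi>0$ there is $\epsilon>0$ such that the convex hull of every $\epsilon$-flat set of $m$ points is $(m,\xi)$-expressive for both kinds of facility.*

*Proof.* For each $y$ in the hull, fix a probability vector $\pi(y)$ with $y=\sum_j\pi_j(y)x_j$, taking $\pi(x_j)=e_j$. We have $x_j-y=(1-\pi_j(y))(x_j-y')$ for some $y'$ in the hull of the other points. Hence
$$1-\pi_j(y)-\epsilon\le\|x_j-y\|\le1-\pi_j(y).$$

For a desirable facility, put weight $u_j$ on $x_j$. The distance function is then within $m\epsilon$ of a constant minus $\langle u,\pi(y)\rangle$. For an obnoxious facility, put weight $1-u_j$ on $x_j$. The distance function is then within $m\epsilon$ of a constant plus $\langle u,\pi(y)\rangle$.

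The function $\langle u,\pi(y)\rangle$ has minimum $0$ and maximum $1$. In both cases, for small $\epsilon$, the satisfaction differs from it by $O(m\epsilon)$, uniformly in $u$ and $y$. ∎

Let $K_{3,m}$ be the complete bipartite network with unit edges. All points of its edges are feasible.

**Theorem 6.** *Let $X$ be the network $K_{3,m}$, or the simplex $X_m$ with the $\ell_1$ or the $\ell_\infty$ distance. For both kinds of facility, every randomized strategy-proof mechanism on $X$ has approximation ratio $\Omega(\log m/\log\log m)$ for the sum-variant social satisfaction.*

*Proof.* By Lemma 4, it suffices to show that $X$ is $(m,\xi)$-expressive for every $\xi>0$. The vertices of either simplex form a $0$-flat set after scaling, so Lemma 5 applies to them.

In $K_{3,m}$, call the three vertices on one side *hubs* and the other $m$ vertices *terminals*. On an edge leading to terminal $j$, map the point at distance $t$ from the hub to $te_j$. Since the graph is bipartite, the distance from any vertex is affine along each edge.

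For a desirable facility, put weight $u_j$ on terminal $j$ and weight $U=\sum_ju_j$ on each hub. The total distance is $5U$ at each hub and $5U-2u_j$ at terminal $j$.

For an obnoxious facility, put weight $2-u_j$ on terminal $j$. Let $V=\sum_j(2-u_j)$, which is at least $4$ for $m\ge3$, and put weight $V-4$ on each hub. The total distance is $5V-16$ at each hub and $5V-16+2u_j$ at terminal $j$.

In both cases the satisfaction equals $\langle u,\pi(y)\rangle$. ∎

### 5.3 Characterization

A Banach space is *superreflexive* if it has an equivalent uniformly convex norm. Banach lattices include all $\ell_p$ and $L_p$ spaces, as well as Orlicz and Lorentz spaces. We use two classical facts.

- **(J)** If $E$ is superreflexive and $\epsilon>0$, there is a bound on the length $k$ of sequences in the unit ball that satisfy $\operatorname{dist}(\operatorname{conv}\{x_1,\dots,x_{j-1}\},\operatorname{conv}\{x_j,\dots,x_k\})\ge\epsilon$ for all $j=2,\dots,k$ [14].
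- **(L)** A Banach lattice that is not superreflexive contains a $(1+\epsilon)$-isomorphic copy of $\ell_1^m$ for all $m$ and $\epsilon>0$ [19, Section 1.f].

**Theorem 7.** *Let $E$ be a superreflexive Banach space or a Banach lattice. For the sum-variant social satisfaction and either kind of facility, the following are equivalent.*

1. *For some constant $C$, every region in $E$ has a randomized strategy-proof mechanism with approximation ratio at most $C$.*
2. *For some constant $C$, every region in $E$ has an oblivious mechanism with approximation ratio at most $C$.*
3. *$E$ has super-normal structure.*

*In particular, these statements hold for $\ell_p$ if and only if $1<p<\infty$.*

*Proof.* Statement 3 implies statement 2 by Theorem 5, and statement 2 implies statement 1. Suppose that statement 3 fails. By Lemmas 4 and 5, it suffices to find $\epsilon$-flat sets of every size for every $\epsilon>0$. If $E$ is a lattice and is not superreflexive, (L) provides them. So let $E$ be superreflexive.

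Fix $\epsilon<1/2$ and take an arbitrarily long $\epsilon$-diametral sequence of diameter $1$ with $x_1=0$. For each $j\ge2$, the Hahn–Banach theorem gives a functional $\varphi_j$ of norm $1$ with
$$\varphi_j(x_j-x_i)\ge1-\epsilon\qquad\text{for all }i<j.$$
Color a pair $2\le j<l$ red if $\varphi_j(x_j-x_l)\ge1-2\epsilon$, and blue otherwise.

In a subsequence whose pairs are all blue, $\varphi_j$ is at most $\varphi_j(x_j)-1+\epsilon$ on the points before $x_j$. It is at least $\varphi_j(x_j)-1+2\epsilon$ on $x_j$ and the later points. By (J), such subsequences have bounded length.

Ramsey's theorem therefore gives arbitrarily long subsequences whose pairs are all red. In such a subsequence, $\varphi_j$ shows that $x_j$ has distance at least $1-2\epsilon$ from the hull of the other points. After scaling, these points form a $2\epsilon$-flat set. ∎

### 5.4 Discussions

Both impossibility results on networks are caused by multiple locations. For single-location agents and an obnoxious facility, a majority vote between two farthest points gives at least half of the agents a satisfaction of at least $1/2$. Its ratio is at most $4$, in contrast with Theorem 3.

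On $K_{3,m}$ with $m\ge2$, every point has average distance at most $4/3$ to the hubs and distance at least $2$ to some point. A desirable facility at a uniformly random hub thus gives every single-location agent a satisfaction of at least $1/3$, in contrast with Theorem 6.

The assumption on $E$ in Theorem 7 is used only to pass from diametral sequences to flat sets. Theorem 5 and Lemma 5 hold in every normed space.

## 6 Conclusions and Future Work

We studied which spaces allow a constant approximation of the satisfaction of multi-location agents. All compact CAT(0) spaces do. For a desirable facility and the sum-variant, the best deterministic constant over this class is exactly $2+\sqrt2$. Among superreflexive spaces and Banach lattices, super-normal structure decides whether one constant serves all regions for the sum-variant social satisfaction. General networks admit no such constant.

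Several questions remain. We have not determined the best ratio on trees, in a fixed dimension, for the max-variant, or for randomized mechanisms, and we do not claim that $12$ is optimal. The constant in Theorem 5 comes from Ramsey's theorem, so sharp values for $\ell_p$ would need a different argument. It would also be useful to remove the assumption on $E$ from Theorem 7, and to decide whether planar networks admit a constant ratio for a desirable facility.

## A Appendix

**Proof of Proposition 1.**

We use the following facts [23, Propositions 4.3 and 4.4, Theorem 6.2]. Let $Y$ have law $\nu$ on a compact CAT(0) space. The function $x\mapsto\mathbb E\,d(x,Y)^2$ has a unique minimizer $b$. If $V(\nu)$ is its minimum value, then for all $x$,
$$\mathbb E\,d(x,Y)^2\ge V(\nu)+d(x,b)^2,\qquad\mathbb E\,d(x,Y)\ge d(x,b). \tag{8}$$

The function $V$ is upper semicontinuous on the weakly compact set of probability measures. Choose a maximizer $\nu$, and write $V=V(\nu)$. For $y\in X$ and $t\in(0,1)$, mix $\nu$ with the point mass at $y$ in proportions $1-t$ and $t$. Maximality, (8) and the triangle inequality give
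$$
\begin{aligned}
V&\ge(1-t)V+\min_x\bigl[(1-t)d(x,b)^2+t\,d(x,y)^2\bigr]\\
&\ge(1-t)V+t(1-t)d(b,y)^2.
\end{aligned}
$$
Subtracting $(1-t)V$, dividing by $t$ and letting $t\to0$ gives $d(b,y)^2\le V$ for every $y$. By (8), every $x$ satisfies $\max_yd(x,y)^2\ge V+d(x,b)^2$. Thus $b$ is the unique circumcenter and $V=R^2$. The proposition now follows from (8). ∎

**Proof of Lemma 2.**

We denote a weighted type and its distance function by the same symbol.

*Step 1: Two-point types.* Suppose that $\tau_{ab}(y)\le\tau_{ab}(b)$. Put $t=\|y-b\|$ and $\ell=\|a-b\|$. Then $\|y-a\|\le\ell-\kappa t$, and squaring gives $\langle y-b,a-b\rangle\ge\kappa\ell t$. The point $y'=b+\kappa t(a-b)/\ell$ therefore lies in $[a,b]$ and satisfies $\|y-y'\|\le t\sqrt{1-\kappa^2}$. This has two consequences.

- **(T1)** As $\kappa\to1$, the distance from such points $y$ to $[a,b]$ tends to $0$ uniformly.
- **(T2)** If a type $c$ has $c(a)<c(b)$, then for $\kappa$ close to $1$, every such $y\ne b$ has $c(y)<c(b)$.

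Indeed, for (T2), convexity and the Lipschitz bound give
$$c(y)\le c(b)-\frac{\kappa t}{\ell}\bigl(c(b)-c(a)\bigr)+t\sqrt{1-\kappa^2}.$$

*Step 2: Coalitions.* We prove two properties of nonempty coalitions.

- **(C1)** If all members report the same type $c$, the output minimizes $c$ among the outputs that the coalition can reach against the given reports of the others.
- **(C2)** No coalition can make all its members strictly better off.

For (C1), start from any reports of the coalition and switch its members to $c$ one at a time. By strategy-proofness, no switch increases $c$.

For (C2), suppose that a coalition can move the output from $b$ to $a$, which all its members strictly prefer. Choose $\kappa$ so that (T2) holds for each member. Switch them one at a time from their true types to $\tau_{ab}$. If the output first changes from $b$ to some $y$, strategy-proofness gives $\tau_{ab}(y)\le\tau_{ab}(b)$. By (T2), that switch is a profitable misreport, which is impossible. So the final output is $b$. This contradicts (C1), since the coalition can reach $a$.

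*Step 3: Option sets depend only on peaks.* Partition $N$ into nonempty sets $G$ and $H$. Let $O(c)$ be the set of outputs that $H$ can reach when all members of $G$ report $c$. This set is closed: if $H$ reports the point mass at a point of its closure, (C1) forces that point to be the output. If $c$ has peak $a\in A$, then $a\in O(c)$ by (C1) for $N$.

Let $c$ and $c'$ have the same peak $a\in A$, and suppose that $b\in O(c)\setminus O(c')$. Let $H$ report $\tau_{ba}$. When $G$ reports $c$, the output is $b$. When $G$ reports $c'$, the output $y$ satisfies $\tau_{ba}(y)\le\tau_{ba}(a)$. Moreover, $c(y)\ge c(b)$ by (C1) for $G$.

Letting $\kappa\to1$ and using (T1), we obtain a point $y^*\in O(c')\cap[a,b]$ with $c(y^*)\ge c(b)$. Since $c$ is convex and $c(a)<c(b)$, this forces $y^*=b$, a contradiction. We may therefore write $O(a)$ for the option set of any type with peak $a\in A$.

*Step 4: Each option set is $\{a\}$ or $A$.* Suppose that $b\in O(a)\setminus\{a\}$ and that $e\in A$ lies outside the line through $a$ and $b$. Let $G$ report $\tau_{ae}$ and $H$ report $\tau_{eb}$. The output $y$ lies in $O(a)$, and $\tau_{eb}(y)\le\tau_{eb}(b)$ by (C1). Also $\tau_{ae}(y)\le\tau_{ae}(e)$, since otherwise all agents would strictly prefer $e$, contrary to (C2).

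By (T1), as $\kappa\to1$ the point $y$ approaches both $[a,e]$ and $[e,b]$, so it tends to $e$. Hence $e\in O(a)$. Thus $O(a)$ contains every point of $A$ outside the line through $a$ and $b$, and there is at least one such point. Repeating the argument with that point in place of $b$ gives $O(a)=A$.

The same case holds for all $a\in A$. Otherwise, let $O(a)=\{a\}$ and $O(a')=A$. Take $e\in A$ outside the line through $a$ and $a'$, and let $H$ report the point mass at $e$. If $G$ reports $\tau_{a'a}$, the output is $e$, although $G$ can reach $a$. For $\kappa$ close to $1$, this contradicts (C1) and (T1).

*Step 5: A dictator.* Call a nonempty coalition *decisive* if the output is $a$ whenever all its members report a common type with peak $a\in A$. The set $N$ is decisive by (C1).

For each partition as above, $G$ or $H$ is decisive. Otherwise, apply Step 4 to both, and let them report point masses at distinct points of $A$. Each can reach all of $A$ against the other's report, so (C1) makes the output equal to both points.

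Suppose that a minimal decisive coalition has at least two members. Split it into nonempty sets $G_1$ and $G_2$, and let $G_3$ contain the remaining agents. Neither $G_1$ nor $G_2$ is decisive, so their complements are. In particular, $G_3$ is nonempty, and the union of any two of the three sets is decisive.

Take noncollinear points $a_1,a_2,a_3\in A$, with indices modulo $3$. Let $G_j$ report $\tau_{a_ja_{j+1}}$, and let $y$ be the output. The coalition $G_j\cup G_{j+1}$ can reach $a_{j+1}$, which is the peak of $G_{j+1}$. By (C2),
$$\tau_{a_ja_{j+1}}(y)\le\tau_{a_ja_{j+1}}(a_{j+1})\qquad(j=1,2,3).$$
Letting $\kappa\to1$ and using (T1) gives a point on all three sides of a nondegenerate triangle, which is impossible. Hence some single agent is decisive. ∎

**Proof of Lemma 3.**

Put $\eta=\epsilon/2$ and $\kappa=\eta^2/4$. Below, "bounded" means bounded in terms of $m$ and $\epsilon$ only.

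Call $m$ distinct points *balanced* if all their pairwise distances are at least $(1-\eta)D$, where $D$ is their diameter. Call $x_1,\dots,x_m$ *lacunary at $v$* if $0<\|x_{i+1}-v\|\le\eta\|x_i-v\|$ for all $i<m$.

*Step 1: Two forbidden configurations.* The space $E$ contains neither of the following.

- **(A)** A balanced sequence with $g_{\{x_1,\dots,x_{i-1}\}}(x_i)\le\eta D$ for all $i\ge2$.
- **(B)** A sequence lacunary at $v$ with $g_{\{v,x_1,\dots,x_{i-1}\}}(x_i)\le\eta\|x_i-v\|$ for all $i\ge2$.

In (A), each $x_i$ has distance at least $(1-2\eta)D$ from the hull of its predecessors. The sequence would be $\epsilon$-diametral.

In (B), translate so that $v=0$, and put $r_i=\|x_i\|$ and $u_i=x_i/r_i$. Given convex weights $(a_j)_{j<i}$, let $\lambda_j=a_jr_i/r_j$ and $\Lambda=\sum_{j<i}\lambda_j\le\eta$. Put the remaining weight $1-\Lambda$ on $v$. The bound on the gap gives
$$
\begin{aligned}
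r_i\Bigl\|u_i-\sum_{j<i}a_ju_j\Bigr\|&=\Bigl\|x_i-\sum_{j<i}\lambda_jx_j\Bigr\|\\
&\ge(1-\Lambda)r_i+\sum_{j<i}\lambda_j(r_j-r_i)-\eta r_i\ \ge\ (2-3\eta)r_i .
\end{aligned}
$$
The unit vectors $u_1,\dots,u_m$ have diameter at most $2$, so they would be $\epsilon$-diametral.

*Step 2: Two counting facts.* Suppose that a finite set has no sequence lacunary at $v$. Then its positive distances to $v$ are covered by fewer than $m$ intervals of the form $(\eta\rho,\rho]$. To find them, repeatedly let $\rho$ be the largest distance not yet covered.

Next, color each pair of distinct points by $\lfloor\log_{1/(1-\eta)}\|x-x'\|\rfloor$. Suppose that each point of a set sees at most $q$ colors. If the set is large enough in terms of $q$ and $m$, then it contains $m$ balanced points.

To see this, choose a point $v_1$ and keep only the points joined to it by its most frequent color. Choose $v_2$ among them, and continue until $v_{qm+1}$ is chosen. For $i<j$, the color of $\{v_i,v_j\}$ depends only on $i$. The last point sees all these colors, so there are at most $q$ of them. Hence $m$ of the first $qm$ points have the same associated color, and these points are balanced.

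*Step 3: The set $S$.* For $x\in P$, let
$$g(x)=\max\{g_W(x):W\subset X,\ 1\le|W|\le m\}.$$
The maximum is attained by compactness; fix a maximizing set $W(x)$.

Start with $S=\emptyset$ and process $P$ in nondecreasing order of $g$. Add $x$ to $S$ if $g(x)<\eta\operatorname{dist}(x,S)$; in particular, add the first point. For the final set $S$, write $r(x)=\operatorname{dist}(x,S)$. Then
$$g(x)\ge\eta\, r(x)\qquad\text{for all }x\in P. \tag{9}$$

By the processing order, any two distinct points $v,v'\in S$ satisfy $\max\{g(v),g(v')\}<\eta\|v-v'\|$. By Step 1, $S$ has no $m$ balanced points and no sequence lacunary at one of its points. By the first counting fact, each point of $S$ sees a bounded number of colors. By the second, $|S|$ is bounded.

*Step 4: The set $T$.* Start with $T=S$ and process $P$ in nonincreasing order of $r$. If the current set satisfies $g_T(x)<\kappa r(x)$, call $x$ *selected* and add $\{x\}\cup W(x)$ to $T$. By monotonicity and (9), the final set satisfies $g_T(x)\ge\kappa r(x)$ for all $x\in P$. It remains to bound the number of selected points. Each of them has $r(x)>0$.

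Suppose that $x$ is selected before $x'$. When $x'$ is processed, the current set $T$ contains $W(x)$. Hence
$$\kappa r(x)\ge\kappa r(x')>g_T(x')\ge g(x)-2\|x-x'\|\ge\eta\,r(x)-2\|x-x'\|.$$
Since $\kappa\le\eta/2$, it follows that
$$\|x-x'\|\ge\frac{\eta\,r(x)}4\qquad\text{and}\qquad g_T(x')<\eta\|x-x'\|. \tag{10}$$
The current set $T$ also contains all previously selected points. So any $m$ balanced selected points, taken in their order of selection, would form configuration (A). There are therefore no such points.

Assign each selected point to a nearest point $v\in S$. A lacunary sequence among the points assigned to $v$ would be selected in its own order, and would form configuration (B). Hence their values of $r$ lie in fewer than $m$ intervals $(\eta\rho,\rho]$.

For a fixed $v$ and one such interval, (10) shows that all pairwise distances lie in $[\eta^2\rho/4,\,2\rho]$. These pairs use a bounded number of colors, so the number of such points is bounded by Step 2. Since $|S|$ is bounded, so is the total number of selected points. Each selection adds at most $m+1$ points to $T$, and thus $|T|$ is bounded. ∎
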